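\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwPromise}{Promise}
\SetKwInput{KwOutput}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question*}{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polar}{\mathrm{polar}}
\newcommand{\dist}{\mathrm{dist}_{\diamond}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Mildly-Interacting Fermionic Unitaries\\ are Learnable Without an Eigengap}
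\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iyer proved that an $n$-mode fermionic unitary $U$ of Gaussian dimension at least $2n-t$ can be learned to diamond distance $\eps$ in time $\poly(n,2^t,1/\eps)$. That proof locates a gap among the singular values of the correlation matrix, rounds $U$ to a second unitary, and controls singular subspaces with the Davis--Kahan theorem.

We give a short, self-contained proof of the full theorem that needs none of these steps. It rests on one observation: for any two rotated Majorana operators $\xi$ and $\xi'$, the operator norm of $U\xi U^\dagger-\xi'$ is at most $O(2^{t/4})$ times its normalized Frobenius norm. As a result, any singular value decomposition of the estimated correlation matrix can be used as it stands. The learned unitary again has Gaussian dimension at least $2n-t$, even when $t$ is odd.
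\end{abstract}

\section{Introduction}

Learning an arbitrary quantum process takes exponentially many queries, so efficient algorithms must exploit structure. For non-interacting fermions the structure is linear. Their dynamics, the \emph{Gaussian} unitaries, rotate the $2n$ Majorana operators into one another, and estimating the rotation is enough to learn the unitary in diamond distance \cite{ODMZ22,CZ26}.

Mele and Herasymenko showed how to learn states prepared with a few non-Gaussian gates, and asked whether the circuits themselves can be learned \cite{MH25}. Iyer answered this for a larger class \cite{Iye25}. A unitary has \emph{Gaussian dimension} at least $2n-t$ if it acts as a rotation on all but $t$ Majorana directions, and Iyer's algorithm learns such unitaries in time polynomial in $n$ and $2^t$. Much of its analysis goes into showing that the Gaussian circuits it finds are close to exact Gaussian factors of the input.

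At about the same time, Austin, Morales, and Gorshkov treated circuits with a constant number $s$ of non-Gaussian gates, each generated by an even Majorana monomial of degree at most $\kappa$ \cite{AMG25}. Their route is more direct. They show that, once the estimated Gaussian circuits are removed, the input nearly commutes with most Majorana operators. However, their commutator bound \cite[Lemma 5]{AMG25} loses a factor of the order of the number of Majorana monomials of degree at most $(\kappa+1)^s$. It depends on the circuit structure and does not yield Iyer's theorem. Their output is also a channel implemented with ancillas, rather than an $n$-mode unitary.

We follow the commutator route, and prove the commutator bound by a few lines of dimension counting. This gives Iyer's theorem in full, by elementary means.

\subsection{Main Results}

The following is the main theorem of \cite{Iye25} (Theorems 1.2 and 5.1 there), with a slightly stronger guarantee on the output.

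\begin{theorem}\label{thm:intro}
Suppose we can query an $n$-mode fermionic unitary $U$ of Gaussian dimension at least $2n-t$. In time $\poly(n,2^t,1/\eps,\log(1/\delta))$ we can find, with probability at least $1-\delta$, a circuit for an $n$-mode unitary $\wt U$ such that $\dist(U,\wt U)\le\eps$ and $\wt U$ has Gaussian dimension at least $2n-t$.
\end{theorem}

In \cite{Iye25} the output may lose one unit of Gaussian dimension when $t$ is odd. Our algorithm uses neither $U^\dagger$ nor controlled-$U$, needs no ancillas, and does not assume that $U$ preserves parity.

\subsection{Technical Overview}

For $x\in\R^{2n}$ write $\gamma(x)=\sum_a x_a\gamma_a$, where the $\gamma_a$ are the Majorana operators, and put $k=2n-t$. The correlation matrix $M$ of $U$ records the overlap of $\gamma(w)$ with $U\gamma(v)U^\dagger$ as $w^\T Mv$. The promise says that $U\gamma(x)U^\dagger=\gamma(Mx)$ for all $x$ in some $k$-dimensional subspace $E$.

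Like both earlier algorithms, ours begins with the singular value decomposition of an estimate $\wh M$. If $M$ has further singular values near $1$, the top $k$ right singular vectors of $\wh M$ can span a subspace far from $E$. Iyer handles this by searching for an eigengap with a sequence of thresholds, rounding $U$ to a unitary of higher Gaussian dimension, and then applying the Davis--Kahan theorem.

We never compare singular vectors with $E$. All we use is that each of the top $k$ singular pairs $(v,w)$ of $\wh M$ has $w^\T Mv\approx1$. This says that
\[
D=U\gamma(v)U^\dagger-\gamma(w)
\]
is small in normalized Frobenius norm. The proof then has three steps.

\begin{enumerate}
\item \emph{$D$ is small in operator norm} (Lemma~\ref{lem:norms}). Whatever $v$ and $w$ are, two linear conditions on $x\in E$ make $\gamma(Mx)$ anticommute with both terms of $D$. So $D^2$ commutes with $k-2$ orthogonal rotated Majorana operators, and its top eigenvalue has very high multiplicity.
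\item \emph{Only $2^t$ Pauli coefficients matter} (Lemma~\ref{lem:compression}). Let $G_A$ and $G_B$ be the Gaussian unitaries given by the singular vectors. By step 1, $W=G_A^\dagger UG_B$ nearly commutes with $\gamma_1,\dots,\gamma_k$. Averaging shows that $W$ is close to the span of the $2^t$ Pauli strings that commute with them exactly.
\item \emph{These coefficients can be measured} (Theorem~\ref{thm:main}). We estimate them up to a common scalar and round the result to a unitary.
\end{enumerate}

Step 1 is the new ingredient. Iyer also passes from an average-case to a worst-case distance on a few modes \cite[Lemma 3.10]{Iye25}, but does so in the frame of exact Gaussian factors of $U$, which must then be approximated. Lemma~\ref{lem:norms} holds for all $v$ and $w$, so it applies directly to noisy singular vectors. This removes the thresholds, the Davis--Kahan theorem, the rounding of $U$ through fermionic Choi states and the quantum union bound, the stability bound for Gaussian unitaries from \cite{ODMZ22}, and the hybrid argument that joins them.

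The other ideas are known, and we include their proofs. The plan of step 2 is that of \cite{AMG25}, which builds on \cite{HLB24}, and the averaging is the usual Pauli twirl (see, e.g., \cite[Lemma 3.2]{GL25}). Step 3 estimates individual entries of the process matrix, as in \cite{BPP08,SBLP11}. Learning a unitary from a few Pauli coefficients is studied in \cite{GL25,HH26}, and polar rounding is also used in \cite{Iye25}.

\subsection{Open Questions}

We have chosen short arguments over good exponents. For Gaussian unitaries, Christensen and Zhao need only $\wt O(n^4/\eps)$ queries, and their operations respect parity superselection \cite{CZ26}. Theorem~\ref{thm:intro} does not ask for this restriction, and our Pauli measurements do not obey it.

\begin{question*}
Can parity-preserving unitaries of Gaussian dimension at least $2n-t$ be learned with $\wt O(n^4/\eps)\cdot 2^{O(t)}$ queries, using only parity-preserving operations?
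\end{question*}

\section{Preliminaries}

We write $\norm{A}$ for the operator norm, $|x|$ for the Euclidean norm, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for singular values. On $n$ qubits, $\tau(A)=2^{-n}\mathrm{tr}(A)$ is the normalized trace. Circuits consist of arbitrary one- and two-qubit gates. As in \cite{Iye25}, numerical routines such as the singular value decomposition are treated as exact.

\subsection{Quantum Information}

The diamond distance $\dist(U,V)$ is the maximum of $\norm{U\rho U^\dagger-V\rho V^\dagger}_1$ over states $\rho$ of the system together with a reference. It ignores global phases, so the triangle inequality gives
\begin{equation}\label{eq:diamond}
\dist(U,V)\le 2\norm{e^{i\theta}U-V}\qquad\text{for every }\theta\in\R.
\end{equation}
From the matrix of an $r$-qubit unitary, a circuit for it can be computed in time $\poly(2^r)$ \cite[Section 4.5]{NC10}.

The \emph{Pauli strings} $\{I,X,Y,Z\}^{\otimes n}$ form an orthonormal basis for the inner product $\tau(A^\dagger B)$. A unitary $W$ therefore expands as $W=\sum_Pc_PP$, with $c_P=\tau(PW)$ and $\sum_P|c_P|^2=1$. All of our queries are made through the next proposition.

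\begin{proposition}\label{prop:estimate}
Let $W=\sum_Pc_PP$ be unitary and let $P,Q$ be Pauli strings. Each of the numbers $\tau(PWQW^\dagger)$ and $c_P\overline{c_Q}$ can be estimated to error $\beta\in(0,1)$, with failure probability at most $\delta$, from $O(\beta^{-2}\log(2/\delta))$ experiments. An experiment uses $W$ once and $O(n)$ other operations.
\end{proposition}

\begin{proof}
Prepare a uniformly random vector from a product eigenbasis of $Q$, apply $W$, and measure $P$. The outcome times the eigenvalue of the input is a sign with mean $\tau(PWQW^\dagger)$.

For the second number, draw a uniformly random Pauli string $R$. Since $\E_R[RAR]=\tau(A)I$ for every $A$,
\[
\E_R\,\tau(QRP\cdot WRW^\dagger)=\tau\bigl(PW\,\E_R[RW^\dagger QR]\bigr)=\tau(PW)\,\tau(W^\dagger Q)=c_P\overline{c_Q}.
\]
Now $QRP$ is a known phase times a Pauli string. So the first experiment, multiplied by this phase, gives a variable of modulus $1$ with mean $c_P\overline{c_Q}$. In both cases, average independent repetitions and apply Hoeffding's inequality to the real and imaginary parts.
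\end{proof}

\subsection{Linear Algebra}

We use the min-max principle in the following form: if $|Ax|\ge s|x|$ on a $k$-dimensional subspace, then $\sigma_k(A)\ge s$. For invertible $S$, let $\polar(S)=S(S^\dagger S)^{-1/2}$. This is the unitary obtained by replacing every singular value of $S$ with $1$, and it is unchanged when $S$ is scaled by a positive number.

\begin{proposition}\label{prop:polar}
If $V$ is unitary and $\norm{S-V}\le\lambda<1$, then $S$ is invertible and $\norm{\polar(S)-V}\le2\lambda$.
\end{proposition}

\begin{proof}
The singular values of $S$ lie in $[1-\lambda,1+\lambda]$, so $\norm{\polar(S)-S}\le\lambda$.
\end{proof}

\subsection{Fermions}

We identify $n$ modes with $n$ qubits by the Jordan--Wigner transformation. The Majorana operators are then the Pauli strings
\[
\gamma_{2j-1}=Z^{\otimes (j-1)}\otimes X\otimes I^{\otimes (n-j)},\qquad
\gamma_{2j}=Z^{\otimes (j-1)}\otimes Y\otimes I^{\otimes (n-j)}.
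\]
For $x,y\in\R^{2n}$, the Hermitian operators $\gamma(x)=\sum_ax_a\gamma_a$ satisfy
\[
\gamma(x)\gamma(y)+\gamma(y)\gamma(x)=2\langle x,y\rangle I.
\]
When $|x|=1$, we call $\gamma(x)$ a \emph{rotated Majorana operator}.

\begin{fact}[see \cite{JM08}]\label{fact:gaussian}
For every $V\in\mathrm O(2n)$ there is a unitary $G$, the \emph{Gaussian unitary of $V$}, with $G\gamma(x)G^\dagger=\gamma(Vx)$ for all $x$. A circuit for $G$ can be computed in time $\poly(n)$.
\end{fact}

Indeed, $V$ is a product of $O(n^2)$ rotations of adjacent coordinates and possibly the matrix $\mathrm{diag}(1,-1,\dots,-1)$. These are implemented by the gates $\exp(\theta\gamma_a\gamma_{a+1})$ and $\gamma_1$.

Let $\calP_k$ be the set of Pauli strings that commute with $\gamma_1,\dots,\gamma_k$.

\begin{proposition}\label{prop:commutant}
We have $|\calP_k|=2^{2n-k}$. Every operator that commutes with $\gamma_1,\dots,\gamma_k$ has the form $I^{\otimes\lfloor k/2\rfloor}\otimes u$.
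\end{proposition}

\begin{proof}
Reading from left to right, a string lies in $\calP_k$ exactly when its first $\lfloor k/2\rfloor$ factors are $I$ and, if $k$ is odd, its next factor is $I$ or $X$. This gives the count. Conjugation by $\gamma_a$ multiplies each Pauli string by a sign, so an operator commuting with $\gamma_1,\dots,\gamma_k$ lies in the span of $\calP_k$.
\end{proof}

\section{Consequences of High Gaussian Dimension}

Iyer's definition asks for $k$ orthogonal rotated Majorana operators that $U$ conjugates into rotated Majorana operators. Passing to their span gives the following equivalent form.

\begin{definition}[\cite{Iye25}]\label{def:dim}
An $n$-mode unitary $U$ has \emph{Gaussian dimension at least $k$} if there is a $k$-dimensional subspace $E\subseteq\R^{2n}$ such that $U\gamma(x)U^\dagger\in\gamma(\R^{2n})$ for all $x\in E$.
\end{definition}

From now on, fix such a $U$ and $E$, and put
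\[
t=2n-k,\qquad r=\lceil t/2\rceil=n-\lfloor k/2\rfloor.
\]
The \emph{correlation matrix} of $U$ is the real matrix $M$ with entries $M_{ab}=\tau(\gamma_aU\gamma_bU^\dagger)$. If $U\gamma(x)U^\dagger=\gamma(y)$, then taking inner products with the $\gamma_a$ gives $y=Mx$, and squaring gives $|y|=|x|$. Hence
\begin{equation}\label{eq:promise}
U\gamma(x)U^\dagger=\gamma(Mx)\quad\text{and}\quad|Mx|=|x|\qquad\text{for all }x\in E.
\end{equation}

\subsection{Correlations Control the Operator Norm}

The vectors in the following lemma need not have any relation to $E$.

\begin{lemma}\label{lem:norms}
For all unit vectors $v,w\in\R^{2n}$,
\[
\norm{U\gamma(v)U^\dagger-\gamma(w)}^2\le2^{r+2}\,(1-w^\T Mv).
\]
\end{lemma}

\begin{proof}
The operator $D=U\gamma(v)U^\dagger-\gamma(w)$ is Hermitian, and $\tau(D^2)=2(1-w^\T Mv)$. By \eqref{eq:promise}, the subspace
\[
F=\{Mx:\ x\in E,\ \langle x,v\rangle=0,\ \langle Mx,w\rangle=0\}
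\]
has dimension at least $k-2$. For $x$ as in this definition, $\gamma(Mx)=U\gamma(x)U^\dagger$ anticommutes with $U\gamma(v)U^\dagger$ and with $\gamma(w)$. It therefore commutes with $D^2$.

If $k\ge2$, take an orthogonal matrix whose first $k-2$ columns lie in $F$, and let $G$ be its Gaussian unitary. Then $G^\dagger D^2G$ commutes with $\gamma_1,\dots,\gamma_{k-2}$. By Proposition~\ref{prop:commutant}, every eigenvalue of $D^2$ has multiplicity at least $2^{\lfloor k/2\rfloor-1}=2^{n-r-1}$. For $k<2$ this bound is trivial. Since $D^2$ is positive semidefinite with top eigenvalue $\norm D^2$, we obtain $\tau(D^2)\ge2^{-r-1}\norm D^2$.
\end{proof}

\subsection{Compression from a Noisy Correlation Matrix}

We apply Lemma~\ref{lem:norms} to the singular vectors of an estimate of $M$.

\begin{lemma}\label{lem:compression}
Let $\wh M$ be a real matrix with $\norm{\wh M-M}\le\alpha$. Let $\wh M=V_A\Sigma V_B^\T$ be any real singular value decomposition, in decreasing order, and let $G_A,G_B$ be the Gaussian unitaries of $V_A,V_B$. Write
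\[
W=G_A^\dagger UG_B=\sum_Pc_PP,\qquad W_0=\sum_{P\in\calP_k}c_PP.
\]
Then $\norm{W-W_0}\le n\sqrt{2^{r+3}\alpha}$.
\end{lemma}

\begin{proof}
By \eqref{eq:promise}, $|\wh Mx|\ge(1-\alpha)|x|$ on $E$, so $\sigma_a(\wh M)\ge1-\alpha$ for all $a\le k$. For such $a$, let $w_a$ and $v_a$ be the $a$-th columns of $V_A$ and $V_B$. Then
\[
w_a^\T Mv_a\ge w_a^\T\wh Mv_a-\alpha=\sigma_a(\wh M)-\alpha\ge1-2\alpha.
\]
Since $G_A\gamma_aG_A^\dagger=\gamma(w_a)$ and $G_B\gamma_aG_B^\dagger=\gamma(v_a)$, unitary invariance and Lemma~\ref{lem:norms} give
\[
\norm{W-\gamma_aW\gamma_a}=\norm{W\gamma_aW^\dagger-\gamma_a}=\norm{U\gamma(v_a)U^\dagger-\gamma(w_a)}\le\sqrt{2^{r+3}\alpha}.
\]
The linear map $T_a(A)=\frac12(A+\gamma_aA\gamma_a)$ does not increase the operator norm. It deletes the Pauli terms that anticommute with $\gamma_a$ and keeps the rest, so $W_0=T_1\cdots T_k(W)$. Telescoping,
\[
\norm{W-W_0}\le\sum_{a=1}^k\bigl\lVert T_1\cdots T_{a-1}\bigl(W-T_a(W)\bigr)\bigr\rVert
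\le\frac12\sum_{a=1}^k\norm{W-\gamma_aW\gamma_a}\le n\sqrt{2^{r+3}\alpha}.\qedhere
\]
\end{proof}

\section{Learning Algorithm}

It remains to learn the $2^t$ coefficients of $W_0$. Queries do not reveal a global phase, so Algorithm~\ref{alg:learn} estimates the products $c_P\overline{c_Q}$ and uses a large coefficient $c_Q$ as a reference.

\begin{algorithm}[ht]
\caption{Learning Without an Eigengap}\label{alg:learn}
\KwInput{Query access to an $n$-mode unitary $U$, an integer $0\le t\le2n$, and $\eps,\delta\in(0,1)$.}
\KwPromise{The Gaussian dimension of $U$ is at least $k=2n-t$.}
\KwOutput{A circuit for a unitary $\wt U$ with $\dist(U,\wt U)\le\eps$.}

Set $r=\lceil t/2\rceil$, $\eta=\eps/8$, $\alpha=\eta^2/(2^{r+3}n^2)$, and $\beta=\eta\,2^{-3t/2-1}$.

Form $\wh M$ by estimating each $M_{ab}$ to error $\alpha/(2n)$, with failure probability $\delta/(8n^2)$.\label{line:M}

Compute a singular value decomposition $\wh M=V_A\Sigma V_B^\T$ and circuits for the Gaussian unitaries $G_A,G_B$ of $V_A,V_B$. Let $W=G_A^\dagger UG_B=\sum_Pc_PP$.

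For all $P,Q\in\calP_k$, obtain an estimate $\wh\chi_{PQ}$ of $c_P\overline{c_Q}$ to error $\beta$, with failure probability $\delta/(2\cdot4^t)$.\label{line:chi}

Choose $Q\in\calP_k$ maximizing $|\wh\chi_{QQ}|$, and set $S=\sum_{P\in\calP_k}\wh\chi_{PQ}P$. Abort if $S$ is singular.

\textbf{return} a circuit for $\wt U=G_A\,\polar(S)\,G_B^\dagger$.
\end{algorithm}

Both estimation steps use Proposition~\ref{prop:estimate}. This is possible because the $\gamma_a$ are Pauli strings and one use of $W$ costs one query to $U$. The next theorem implies Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the output $\wt U$ of Algorithm~\ref{alg:learn} satisfies $\dist(U,\wt U)\le\eps$ and has Gaussian dimension at least $2n-t$. The running time is $\poly(n,2^t,1/\eps,\log(1/\delta))$.
\end{theorem}

\begin{proof}
Since $|\calP_k|=2^t$, a union bound shows that all estimates have the stated accuracy with probability at least $1-\delta$. Assume that they do. Then $\norm{\wh M-M}\le\alpha$, and Lemma~\ref{lem:compression} gives $\norm{W-W_0}\le\eta$.

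We first check that $c_Q$ is large. We have $\sum_{P\notin\calP_k}|c_P|^2\le\norm{W-W_0}^2\le\eta^2$, so some $P\in\calP_k$ has $|c_P|^2\ge(1-\eta^2)2^{-t}$. By the choice of $Q$,
\[
|c_Q|^2\ge(1-\eta^2)2^{-t}-2\beta\ge(1-\eta^2-\eta)2^{-t}\ge2^{-t-2}.
\]
Each of the $2^t$ Pauli coefficients of $S-\overline{c_Q}\,W_0$ has modulus at most $\beta$. Therefore
\[
\norm{S-\overline{c_Q}\,W}\le2^t\beta+|c_Q|\,\norm{W_0-W}\le\eta\,2^{-t/2-1}+\eta|c_Q|\le2\eta|c_Q|.
\]
So $S/|c_Q|$ is within $2\eta<1$ of the unitary $e^{i\theta}W$, where $e^{i\theta}=\overline{c_Q}/|c_Q|$. By Proposition~\ref{prop:polar}, $S$ is invertible and
\[
\norm{\wt U-e^{i\theta}U}=\norm{\polar(S)-e^{i\theta}W}\le4\eta.
\]
By \eqref{eq:diamond}, $\dist(U,\wt U)\le8\eta=\eps$.

Both $S$ and $S^\dagger$ commute with $\gamma_1,\dots,\gamma_k$, and hence so does $\polar(S)$. Thus $\wt U\gamma(v_a)\wt U^\dagger=\gamma(w_a)$ for $a\le k$, where $v_a$ and $w_a$ are the columns of $V_B$ and $V_A$. So $\wt U$ has Gaussian dimension at least $k$.

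Finally, lines~\ref{line:M} and~\ref{line:chi} make
\[
O\bigl(n^8\,2^t\,\eps^{-4}\log(2n/\delta)\bigr)\qquad\text{and}\qquad O\bigl(2^{5t}\,\eps^{-2}\log(2^{t+1}/\delta)\bigr)
\]
queries respectively, each with $\poly(n)$ further operations. The circuits for $G_A$ and $G_B$ are found in time $\poly(n)$. By Proposition~\ref{prop:commutant}, $S=I^{\otimes(n-r)}\otimes u$ for a $2^r\times2^r$ matrix $u$. So $\polar(S)=I^{\otimes(n-r)}\otimes\polar(u)$, and a circuit for it is found in time $\poly(n,2^t)$.
\end{proof}

We close with two remarks on resources. First, the exponents above are incomparable with those of \cite{Iye25}, whose first stage makes $\wt O(n^62^t/\eps^6)$ queries. Second, the non-Gaussian part of the output can be written over a fixed universal gate set, as in \cite{Iye25}. To do so, run the algorithm with error $\eps/2$ and approximate $\polar(u)$ to diamond distance $\eps/2$ by the Solovay--Kitaev algorithm. The middle layer still acts only on the last $r$ qubits, so the output then has Gaussian dimension at least $2\lfloor k/2\rfloor$, which is Iyer's guarantee.

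\end{document}
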